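# Luck Can Be Bought: Seeding for Every Trending Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a platform promotes popular topics, the speed of a cascade depends on its own random size. Pan, Kuhnle, Li and Thai modelled this as Dynamic Influence Propagation (DIP) and posed the seed minimization problem TAP-DIP. Their algorithm handles one known rate change, triggered by the *expected* size. We treat the actual random process, under any nondecreasing rate law and on any directed network of $n$ nodes. Our seeds are allowed a factor $1+\epsilon$ in edge hazards and in popularity counts. First, we solve TAP-DIP with $O(\log\frac1\epsilon)\cdot\mathrm{OPT}+O_\epsilon(\log^2 n)$ seeds and a deadline longer by a factor $1+\epsilon$, however often the rate changes and however small the target is. Second, the rate law need not be known. One efficiently computable set of $O_\epsilon(k\log^2 n)$ seeds keeps up with the best $k$ seeds chosen *in hindsight*, for all rate laws and all deadlines at once. For this guarantee the size is optimal and both relaxations are necessary. The results rest on a sharp threshold theorem whose bound is independent of the network. A size that a cascade reaches with probability $p$ is nearly reached with probability $1-\delta$, after slightly raising the hazards and adding $O_\epsilon(\log\frac1p+\log^2\frac1\delta)$ seeds.

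## I. Introduction

Online social networks amplify what is already popular. A widely shared topic enters trending lists and recommendations, and then travels faster. The classical models of viral marketing [2], [3] fix all propagation rates in advance and miss this feedback. Pan, Kuhnle, Li and Thai [1] documented it on Twitter and proposed the DIP model, in which the rate jumps once enough users are active. Their problem TAP-DIP asks for the fewest seeds that reach a given expected audience by a deadline.

Their work leaves three difficulties. First, their algorithm FAST fires the trigger when the expected number of active users crosses the threshold. This relies on concentration, which can fail, and which they suspect fails on one of their datasets. Second, FAST searches for a single speed-up time, and repeated or continuous changes are left open. Third, the trending rule must be known, although platforms do not disclose it.

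The common obstacle is that feedback amplifies luck. A seed set may owe its expected spread to rare runs that trend early. To compete with it, an algorithm must reproduce an unlikely *trajectory*. The probability of doing so is not submodular, and the relevant trajectory changes with the rate law.

We show that luck can be replaced by seeds, at a price logarithmic in its improbability. Consequently, a small seed set can reliably follow a deterministic curve that lies above even the lucky runs of its rivals. Such a set stays ahead under every nondecreasing rate law.

Our contributions are as follows. The failure probability is held constant in this list, and Section II defines the relaxations.

- We give the algorithm PACE, which solves TAP-DIP for any rate law with $O(\log\frac1\epsilon)\cdot\mathrm{OPT}+O_\epsilon(\log^2n)$ seeds (Theorem 3). The ratio has the same order as that of the greedy algorithm without feedback.
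- We give the algorithm CURVE, which is told neither the rate law, the deadline nor the target. It matches every set of $k$ seeds using $O_\epsilon((k+\log n)\log n)$ seeds. With $O_\epsilon(k\log^2n)$ seeds it matches a clairvoyant who sees all random outcomes before choosing $k$ seeds (Theorem 1, Corollary 1). The same sizes suffice when every edge has its own known rate law (Theorem 2).
- We prove the underlying sharp threshold theorem for all directed networks and all delay distributions (Theorem 4).
- We prove that $\Omega(k\log^2n)$ seeds are needed against the clairvoyant, and polynomially many if either relaxation is dropped (Theorem 5).

**Related Work.** In static models the expected spread is submodular [2] and can be optimized by reverse sampling [4]. Greedy seed minimization with relative shortfall $\epsilon$ has ratio $O(\log\frac1\epsilon)$ [5]. Zhang et al. [6] ask for a coverage probability, and their additive error depends on the variance of the cascade. He and Kempe [7] find one seed set for a finite family of submodular objectives. For popularity feedback, both [1] and Liao et al. [8] optimize a surrogate in which random popularity is replaced by its average. Our guarantees concern the random process and assume no concentration.

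That a coarse threshold can be overcome by fixing a few coordinates is the theme of the theorems of Friedgut and Bourgain [9]. Aldous [10] characterized concentration of passage times on arbitrary graphs with exponential delays. We use the OSSS inequality [11], which Duminil-Copin, Raoufi and Tassion [12] applied to sharpness of phase transitions. The closest argument is Hutchcroft's [13, Proposition 3.1], from which we take the combination of two-function OSSS with a random target set. His bound is strong when every single cluster is unlikely to meet the targets, which fails in networks with hubs. Our new step is to stop the exploration at extra seeds drawn from a *stable lottery*, a notion from committee selection [14], [15]. This makes every edge unlikely to be read, in any network. Reverse samples with several roots appear in [16], and Lemma 3 uses the preselection of large marginal gains from [17].

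**Organization.** Section II defines the model. Section III presents CURVE and PACE, using two lemmas as black boxes. Section IV supplies these lemmas. Section V gives the lower bounds and Section VI concludes. Most proofs are in the Appendix.

## II. Model and Problem Definition

### A. The DIP Model

The network is a directed graph $G=(V,E)$ with $n\ge3$ nodes, possibly with parallel edges. The edges have independent lengths $X_e\in(0,\infty]$. With probability $p_e$ the length is a delay drawn from a given distribution, and otherwise it is infinite.

We write $X_e=\varphi_e(Y_e)$, where the $Y_e$ are independent exponential variables of rate 1 and
$$\varphi_e(y)=\inf\{\tau\ge0:-\ln\Pr[X_e>\tau]\ge y\}.$$
Under $\mathbb P_\theta$, the *boost* by $\theta$, the $Y_e$ have rate $e^\theta$. This multiplies each cumulative hazard $-\ln\Pr[X_e>\tau]$ by $e^\theta$, and raises $p_e$ by at most that factor. The given network is $\mathbb P_0$.

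**Definition 1 (Diffusion with speeds).** Each edge has a speed $\nu_e(t)\ge0$, a step function with finitely many steps. The seeds $S$ are active at time 0. If $u$ becomes active at time $t_u$, then $e=(u,v)$ activates $v$ at the first $t$ with $\int_{t_u}^t\nu_e\ge X_e$, unless $v$ is already active. Speeds fixed in advance form a *schedule*. Under a schedule, $N_S(t)$ denotes the number of nodes active at time $t$.

Unit speeds give the Continuous IC model of [1], and they are our default schedule. Starting an edge earlier never makes it finish later. Hence the active set of $S$ is the union of the active sets of its members. The active set at time $t$ depends only on the speeds before $t$. It can only grow when speeds increase or the $Y_e$ decrease.

**Definition 2 (DIP).** A *rate law* is a nondecreasing function $\rho:[0,\infty)\to(0,\infty)$. In DIP every edge has speed $\rho(I_S(t))$, where $I_S(t)$ is the actual number of active nodes.

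The law in [1] has a single step. In our formulation a rate change also applies to transmissions in progress. Thus DIP is a time change of the unit-speed process:
$$I_S(t)=N_S(\sigma),\qquad\text{where}\quad t=\int_0^{\sigma}\frac{ds}{\rho(N_S(s))}.\tag{1}$$
We call $\sigma$ the *clock*.

### B. The TAP-DIP Problem

**Definition 3 (TAP-DIP).** Given the network, $\rho$, a deadline $T>0$ and a fraction $\eta$, find a smallest set $A$ with $\mathbb E_0I_A(T)\ge\eta n$. Its size is $\mathrm{OPT}$.

We assume that the instance is feasible and that $m=\lfloor\eta n\rfloor\ge2$. Since $\mathbb E_0I_A(T)\le m-1+n\,\mathbb P_0[I_A(T)\ge m]$, every feasible $A$ satisfies
$$\mathbb P_0[I_A(T)\ge m]\ge1/n.\tag{2}$$
This is the only property of feasible sets that we use.

Fix $\epsilon\in(0,\frac12]$ and put $\alpha=\epsilon/4$, so that $e^{3\alpha}\le1+\epsilon$.

**Definition 4 (Assisted run).** The *assisted run* of $S$ is DIP under $\mathbb P_{2\alpha}$ with rate law $x\mapsto\rho((1+\epsilon)x)$. Its count is $I_S^+(t)$.

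Our seed sets are evaluated in the assisted run, and their rivals in the given instance.

In common continuous-time models, assistance amounts to a slightly later deadline. Suppose that all $p_e=1$, the delays are Weibull with shape at least 1, and $\rho$ is a polynomial of degree $d$ with nonnegative coefficients. The boost then shortens each length by a factor at most $1+\epsilon$, and the assisted law is at most $(1+\epsilon)^d\rho$. So the unassisted count at time $(1+\epsilon)^{d+1}T$ stochastically dominates $I_S^+(T)$.

We assume that lengths can be sampled at a given boost, that $\rho$ can be evaluated, and that arithmetic has unit cost. The notation $O_\epsilon$ hides a factor polynomial in $1/\epsilon$.

## III. CURVE and PACE: Solutions to TAP-DIP

### A. Overview

Fix a failure probability $\delta\in(0,\frac14]$, and set
$$a_j=e^{j\alpha},\qquad J=\Big\lfloor\frac{\ln n}{\alpha}\Big\rfloor,\qquad c=1-\frac1e,\qquad\gamma=\frac{\alpha}{36},\qquad D=\ln^3\frac{\ln n}{\delta}.$$
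The $a_j$ are popularity levels, and $a_{J+1}>n$. Progress towards a level $a>0$ is measured by the *score*
$$f_a(S,s)=\mathbb E_\alpha\,g_a(N_S(s)),\qquad g_a(x)=1-e^{-x/a}.$$
Note that $g_a(a)=c$. The following two lemmas hold for every schedule. The first turns an unlikely success into a high score. The second turns a high score into a likely success.

**Lemma 1.** Let $L>0$ and $\ell(L)=\lceil36L/\alpha^2\rceil$. If $\mathbb P_0[N_A(s)\ge a]\ge e^{-L}$, then some $B$ with $|B|\le\ell(L)$ satisfies $f_a(A\cup B,s)\ge c-\gamma$.

**Lemma 2.** If $f_a(S,s)\ge c-4\gamma$, then the polynomial-time subroutine $\mathrm{SECURE}(S,a,s)$ returns a set $S'\supseteq S$ with $O_\epsilon(D)$ additional nodes and
$$\mathbb P_{2\alpha}[N_{S'}(s)<e^{-2\alpha}a]\le\delta/J.$$

The score is easy to optimize. Let $Z$ contain each node independently with probability $1-e^{-1/a}$. Then $f_a(S,s)$ is the probability under $\mathbb P_\alpha$ that $S$ activates a node of $Z$ by time $s$. Let $\hat f_a(S,s)$ be the frequency of this event in $M$ independent samples of $(Y,Z)$. It is monotone and submodular in $S$.

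By the Dvoretzky–Kiefer–Wolfowitz inequality [19] and a union bound, $|\hat f_a-f_a|\le\gamma$ for all $S$ and $s$, except with probability $2^{n+1}e^{-2M\gamma^2}$. With polynomially many samples, all our estimates, including those in SECURE, are accurate with probability at least $1-2^{-n}$. *All algorithmic guarantees are conditional on this event.*

We also use the standard greedy bound [18]. If $h:2^V\to[0,1]$ is monotone submodular and $|W|\le b$, then $\lceil b\ln(1/\xi)\rceil$ greedy steps reach value at least $h(W)-\xi$.

### B. The CURVE Algorithm

For each level, CURVE finds the earliest time at which greedy attains a high score. By Lemma 1, a rival is very unlikely to reach the level sooner. By Lemma 2, a few more seeds nearly reach it on time.

> **Algorithm 1: CURVE**
>
> **Input:** the network, $k$, $\epsilon$, $\delta$, and $\beta\in(0,1)$.
>
> 1. Set $L=\ln(J/\beta)$ and $s_0=0$. Let $S$ consist of one arbitrary node.
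> 2. For $j=1,\dots,J$:
>    - Draw fresh samples for $\hat f_{a_j}$. The *candidates* are $s_{j-1}$ and every later finite time at which a single seed first activates a node of $Z$ in some sample.
>    - For each candidate $s$, run $\lceil(k+\ell(L))\ln(1/\gamma)\rceil$ greedy steps on $\hat f_{a_j}(\cdot,s)$, starting from the empty set.
>    - Let $s_j$ be the earliest candidate whose greedy set $S_j$ has value at least $c-3\gamma$. If there is none, set $s_j=\dots=s_J=\infty$ and go to step 3.
>    - Add $\mathrm{SECURE}(S_j,a_j,s_j)$ to $S$.
> 3. Set $s_{J+1}=\infty$. Return $S$ and the curve $U$ that equals $a_j$ on $[s_{j-1},s_j)$ for $1\le j\le J+1$.

**Theorem 1.** CURVE runs in polynomial time and returns $O_\epsilon\big((k+\log\frac1\beta+D)\log n\big)$ seeds. Moreover:

(a) every $A$ with $|A|\le k$ satisfies $\mathbb P_0[N_A(s)\le U(s)\text{ for all }s]\ge1-\beta$;

(b) $\mathbb P_{2\alpha}[(1+\epsilon)N_S(s)\ge U(s)\text{ for all }s]\ge1-\delta$.

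No rate law appears in the algorithm. By (1), its output serves all of them.

**Corollary 1.**

(i) With $\beta=1/(2n)$, we have $|S|=O_\epsilon((k+\log n+D)\log n)$. With probability at least $1-\delta$,
$$I_S^+(T)\ge\lfloor\eta n\rfloor/(1+\epsilon)$$
holds simultaneously for all instances $(\rho,T,\eta)$ with $\mathrm{OPT}\le k$.

(ii) With $\beta=\delta n^{-k}$, we have $|S|=O_\epsilon((k\log n+D)\log n)$. Under any coupling of $\mathbb P_0$ and $\mathbb P_{2\alpha}$, with probability at least $1-2\delta$,
$$I_S^+(T)\ \ge\ \frac1{1+\epsilon}\max_{|A|\le k}I_A(T)\qquad\text{for all rate laws }\rho\text{ and all }T.$$

The maximum in (ii) is taken after the lengths are revealed. It therefore also bounds every adaptive policy that uses $k$ seeds.

A platform may accelerate different edges differently, or open new edges once a topic trends. To model this, give edge $e$ the speed $\rho_e(I_S(t))$, where $\rho_e\ge0$ is nondecreasing. The assisted run uses $\rho_e((1+\epsilon)x)$. Equation (1) no longer holds, but the curve can serve as its own schedule.

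**Theorem 2.** Let the laws $\rho_e$ be given. In round $j$ of CURVE, use the schedule that equals $\rho_e(U(t))$ for $t<s_{j-1}$ and $\rho_e(a_j)$ afterwards. Then Theorem 1 holds with $I_A$ in place of $N_A$ and $I_S^+$ in place of $N_S$. Both parts of Corollary 1 hold for these laws.

### C. The PACE Algorithm

When $\rho$, $T$ and $\eta$ are known, the levels can share their seeds. PACE guesses how long the lucky runs of an optimal set spend between consecutive levels. It then meets all the score constraints together.

**Lemma 3.** Let $h_1,\dots,h_q:2^V\to[0,1]$ be monotone submodular and let $c'\le1$. There is a polynomial-time procedure with the following property. If some $W$ has $h_j(W)\ge c'$ for all $j$, then the procedure returns a set with all values at least $c'-\gamma$ and size
$$O\Big(|W|\log\frac1\gamma+\frac{q\log(2q)}{\gamma}\Big).$$

> **Algorithm 2: PACE**
>
> **Input:** a TAP-DIP instance, $\epsilon$, $\delta$.
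>
> 1. Let $q$ be the largest index with $a_q\le m$. Draw samples for $\hat f_{a_1},\dots,\hat f_{a_q}$.
> 2. For every vector of nonnegative integers $(d_1,\dots,d_q)$ with $\sum_jd_j\le q(1+1/\alpha)$:
>    - Set $s_j=\frac{\alpha T}{q}\sum_{i\le j}d_i\,\rho(a_i)$ for $0\le j\le q$.
>    - Run the procedure of Lemma 3 with $h_j=\hat f_{a_j}(\cdot,s_j)$ and $c'=c-2\gamma$.
> 3. Among the runs whose values are all at least $c-3\gamma$, keep the smallest set $S_0$ and its times $s_j$.
> 4. Return $S=\bigcup_{j=1}^q\mathrm{SECURE}(S_0,a_j,s_j)$.

**Theorem 3.** For every rate law, PACE runs in time $n^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}(|E|,1/\delta)$. Its output satisfies
$$|S|\le O\Big(\log\frac1\epsilon\Big)\cdot\mathrm{OPT}+O_\epsilon\big((\log n+D)\log n\big)$$
and
$$\Pr\Big[I_S^+((1+\epsilon)T)\ge\frac{\lfloor\eta n\rfloor}{1+\epsilon}\Big]\ge1-\delta.$$

The optimum only has to meet its target in expectation, whereas $S$ succeeds with probability $1-\delta$.

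## IV. SECURE: Replacing Luck by Seeds

### A. The Decision Tree Framework

Call an event *monotone* if it is preserved when the $Y_e$ decrease. A *decision tree* reads the $Y_e$ one at a time, choosing each edge from the values seen so far. The next lemma combines the two-function OSSS inequality [11, Theorem 3.2] with a Russo-type formula. We include its proof because our variables are continuous.

**Lemma 4.** Let a random decision tree, independent of $Y$, compute a function $\chi(Y)\in\{0,1\}$ that may depend on the tree. Suppose that each edge is read with probability at most $\varrho$, over the tree and $Y\sim\mathbb P_\theta$. Then every monotone event $\mathcal E$ satisfies
$$\mathbb E_{\rm tree}\operatorname{Cov}_\theta(\chi,\mathbf 1_{\mathcal E})\le\varrho\,\frac{d}{d\theta}\mathbb P_\theta(\mathcal E).$$

We apply this to a search that runs backwards from $Z$ until it meets a seed. Such a search reads an edge only if the head of that edge has a strictly better route to $Z$ than every seed. A suitable lottery over $\ell$ extra seeds makes this unlikely for every edge.

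**Lemma 5.** Fix a schedule, $\theta$, $s$, $a$ and an integer $\ell\ge1$. There is a distribution on sets $B$ of at most $\ell$ nodes such that, for every $S$ and every monotone event $\mathcal E$,
$$\mathbb E_B\operatorname{Cov}_\theta\big(g_a(N_{S\cup B}(s)),\mathbf 1_{\mathcal E}\big)\le\frac1\ell\,\frac{d}{d\theta}\mathbb P_\theta(\mathcal E).\tag{3}$$

The lottery is needed only in the analysis.

### B. Theoretical Analysis

Suppose that a small boost changes the probability of an event slowly. Then (3) says that conditioning on the event barely changes the mean of $g_a$, once $B$ is added. Conditioning on a lucky success gives Lemma 1. Conditioning repeatedly on failure gives the following.

**Lemma 6.** For $\zeta\in(0,\frac14]$, let $R=\lceil9\ln(1/\zeta)/\alpha\rceil$ and $b(\zeta)=R\lceil R/\alpha\rceil$. If $f_a(S,s)\ge c-\alpha/9$, then some $B$ with $|B|\le b(\zeta)$ satisfies
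$$\mathbb P_{2\alpha}[N_{S\cup B}(s)<e^{-\alpha}a]\le\zeta.$$

**Theorem 4 (Luck can be bought).** Take any network, any schedule and any $\alpha\in(0,\frac18]$. If $\mathbb P_0[N_A(s)\ge a]\ge p$ with $p\in(0,1)$, then there is a set $B$ with
$$|B|=O\Big(\frac{\log(1/p)}{\alpha^2}+\frac{\log^2(1/\delta)}{\alpha^3}\Big)\qquad\text{and}\qquad\mathbb P_{2\alpha}[N_{A\cup B}(s)\ge e^{-\alpha}a]\ge1-\delta.$$

*Proof.* Apply Lemma 1 with $L=\ln(1/p)$, and then Lemma 6 with $\zeta=\delta$. ∎

### C. The SECURE Algorithm

Lemma 6 shows that a truncated spread can be brought very close to its maximum. Greedy can then do almost as well.

> **Algorithm 3: SECURE$(S,a,s)$**
>
> 1. Set $\zeta=\alpha\delta/(8J)$ and $h(W)=\mathbb E_{2\alpha}\min\{1,\ e^{\alpha}N_{S\cup W}(s)/a\}$.
> 2. Form the empirical mean $\hat h$ from $O((n+\log J)/\zeta^2)$ fresh samples. By Hoeffding's inequality, this suffices for accuracy $\zeta$ on all sets $W$.
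> 3. Run $\lceil b(\zeta)\ln(1/\zeta)\rceil$ greedy steps on $\hat h$. Return $S$ together with the chosen nodes.

## V. Lower Bounds

Say that $S$ *$\kappa$-matches $k$ seeds* if, for each rate law and each deadline $T$, its count is at least $\kappa\max_{|A|\le k}I_A(T)$ with probability at least $\frac12$, under some coupling. This asks less than Corollary 1(ii) provides.

**Theorem 5.** Fix $\kappa\in(0,1]$.

(a) For all $k,h\ge1$ there is a network with at most $k2^{O(h)}$ nodes on which $\kappa$-matching $k$ seeds requires $\kappa kh^2/36$ seeds. This holds even if $S$ is given doubled hazards, doubled popularity in the rate law, and a doubled deadline. If the rival must choose before seeing the lengths, the same holds with $\kappa kh/36$.

(b) If the hazards are not boosted, $\kappa$-matching one seed can require $\Omega(n^{1/12})$ seeds.

(c) If $S$ must use $\rho(x)$ in place of $\rho((1+\epsilon)x)$, then $\kappa$-matching two seeds can require $\Omega(n^{1/3})$ seeds.

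For fixed $\epsilon$ and $\delta$, the size in Corollary 1(ii) is therefore optimal up to a constant whenever $k\le n^{1-\Omega(1)}$. The size in Corollary 1(i) is optimal if also $k\ge\log n$.

## VI. Conclusion and Future Works

With an arbitrarily small constant slack, popularity feedback changes the approximability of seed minimization by only a constant factor and an additive polylogarithmic term. A polylogarithmic factor in the budget makes up for knowing neither the trending rule nor the random outcomes. The concentration assumed in [1] can fail, but a few extra seeds provide a substitute for it in every network.

Several questions remain. Our algorithms have large constants, and we have not sought near-linear running times or run experiments. Theorem 5 concerns seed sets that serve all rate laws, so it does not show that every relaxation in Theorem 3 is needed. We do not know whether $\log^2(1/\delta)$ in Theorem 4 can be replaced by $\log(1/\delta)$. Finally, rules under which a topic can lose its trending status are not monotone and need other methods.

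## Appendix: The Proofs

We first prove the results of Section III from Lemmas 1 and 2. The proofs of Lemmas 4, 5, 1, 6 and 2 follow in that order and do not use those results.

### Proof of Theorem 1

There are at most $J$ rounds, each with polynomially many candidates. Each round adds $O_\epsilon(k+L+D)$ nodes. This gives the time and size bounds.

(a) Fix $A$, an index $j\le J$ and $s\in[s_{j-1},s_j)$. Suppose that $\mathbb P_0[N_A(s)\ge a_j]\ge e^{-L}$. By Lemma 1, some set of at most $k+\ell(L)$ nodes has estimated score at least $c-2\gamma$ at time $s$.

The function $\hat f_{a_j}(\cdot,s)$ equals $\hat f_{a_j}(\cdot,s')$, where $s'$ is the last candidate not exceeding $s$. So greedy reaches $c-3\gamma$ at $s'$. This gives $s_j\le s'\le s$, a contradiction.

The events $\{N_A(s)\ge a_j\}$ increase with $s$. Their union over $s\in[s_{j-1},s_j)$ therefore has probability at most $e^{-L}=\beta/J$. Now sum over $j$. For $s\ge s_J$ we always have $N_A(s)\le n<U(s)$.

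(b) If $s_j<\infty$, then $f_{a_j}(S_j,s_j)\ge c-4\gamma$. By Lemma 2, with probability at least $1-\delta$ we have $N_S(s_j)\ge e^{-2\alpha}a_j$ for all such $j$. This also holds for $j=0$, because $S$ is nonempty. For $s\in[s_{j-1},s_j)$ it follows that
$$N_S(s)\ge e^{-2\alpha}a_{j-1}=e^{-3\alpha}U(s)\ge U(s)/(1+\epsilon).\qquad∎$$

### Proof of Corollary 1

Suppose that $N_A\le U$ in one realization and $(1+\epsilon)N_S\ge U$ in another. Then every rate law satisfies $\rho((1+\epsilon)N_S(s))\ge\rho(N_A(s))$ for all $s$. By (1), the clock of the assisted run is never behind the clock of $A$. Hence $(1+\epsilon)I_S^+(T)\ge I_A(T)$ for all $\rho$ and $T$.

For (i), let $A$ be optimal for the instance. By (2) and $\beta<1/n$, some realization has both $N_A\le U$ and $I_A(T)\ge m$. The claim therefore holds throughout the event in Theorem 1(b), and that event does not depend on the instance.

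For (ii), take a union bound in Theorem 1(a) over the at most $n^k$ nonempty sets $A$. ∎

### Proof of Theorem 2

Let $N$ denote counts under the final schedule $\rho_e(U(t))$. The schedule of round $j$ agrees with it before $s_j$, so the two give the same counts up to and including time $s_j$. The proof of Theorem 1 therefore gives (a) and (b) for $N$. All counts, and $U$, are right-continuous with finitely many steps.

Suppose that $N_A\le U$, and that $t$ is the first time with $I_A(t)>U(t)$. Before $t$, the actual speeds are at most the scheduled ones. Hence $I_A(t)\le N_A(t)\le U(t)$, a contradiction.

Suppose that $(1+\epsilon)N_S\ge U$, and that $t$ is the first time with $(1+\epsilon)I_S^+(t)<U(t)$. Before $t$, the assisted speeds are at least the scheduled ones. Hence $I_S^+(t)\ge N_S(t)$, again a contradiction.

On these two events, $I_A\le U\le(1+\epsilon)I_S^+$. Both parts of the corollary follow as before. ∎

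### Proof of Lemma 3

Let $r=\lceil\log_2(2q)\rceil$ and start from $S=\emptyset$. While some node raises some $h_j$ by more than $\gamma/(2r)$, add it. This adds at most $2qr/\gamma$ nodes. By submodularity, all later marginal gains are at most $\gamma/(2r)$.

Now put $x_j=\max\{0,c'-h_j(S)\}$ and $\Psi=\sum_jx_j^r$. While $\max_jx_j>\gamma$ and $S\ne V$, add the new node that decreases $\Psi$ most.

Consider one step, and assume that $W$ exists. The indices with $x_j<\gamma/2$ contribute at most $q(\gamma/2)^r\le\gamma^r/2\le\Psi/2$ to $\Psi$. For any other index, the gain $\Delta_j(v)$ of a node $v$ is at most $x_j/r$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$(x_j-\Delta_j(v))^r\le x_j^r\Big(1-\frac{r\Delta_j(v)}{2x_j}\Big).$$
Submodularity gives $\sum_{v\in W}\Delta_j(v)\ge x_j$. Averaging over $W$, some node decreases $\Psi$ by at least $r\Psi/(4|W|)$.

Initially $\Psi\le q$, and the loop continues only while $\Psi>\gamma^r$. Since $\ln q\le r$, it ends with all $x_j\le\gamma$ within $4|W|(1+\ln\frac1\gamma)+1$ steps. ∎

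### Proof of Theorem 3

The number of vectors in step 2 is at most $(e(2+1/\alpha))^q$, and $q\le(\ln n)/\alpha$. This gives the running time.

*Size.* Let $A$ be optimal and $L=\ln(2nJ)$. Put $u_0=0$ and, for $1\le j\le q$,
$$u_j=\inf\{s\ge0:\mathbb P_0[N_A(s)\ge a_j]\ge e^{-L}\}.$$
These times are nondecreasing. The probability that $N_A$ reaches some $a_j$ strictly before $u_j$ is at most $Je^{-L}<1/n$. By (2), there is a realization in which this does not happen and $I_A(T)\ge m\ge a_q$.

In that realization the clock reaches $u_q$ by time $T$, so $u_q$ is finite. Also $N_A<a_j$ on $[u_{j-1},u_j)$. By (1),
$$\sum_{j=1}^q\frac{u_j-u_{j-1}}{\rho(a_j)}\le T.$$
Hence the vector
$$d_j=\Big\lceil\frac{q\,(u_j-u_{j-1})}{\alpha T\rho(a_j)}\Big\rceil$$
is among those tried, and its times satisfy $s_j\ge u_j$.

By right-continuity, $\mathbb P_0[N_A(s_j)\ge a_j]\ge e^{-L}$. Applying Lemma 1 at each level gives a set $W$ of at most $\mathrm{OPT}+J\ell(L)$ nodes whose estimated scores are all at least $c-2\gamma$. Lemma 3 now bounds $|S_0|$. Step 4 adds $O_\epsilon(D\log n)$ nodes.

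*Spread.* Now let $d_j$ and $s_j$ belong to the vector kept in step 3. The true scores of $S_0$ are at least $c-4\gamma$. By Lemma 2, with probability at least $1-\delta$ we have $N_S(s_j)\ge e^{-2\alpha}a_j$ for $0\le j\le q$.

On this event, $(1+\epsilon)N_S\ge a_j$ throughout $[s_{j-1},s_j)$. The assisted clock therefore reaches $s_q$ within time
$$\sum_{j=1}^q\frac{s_j-s_{j-1}}{\rho(a_j)}=\frac{\alpha T}{q}\sum_jd_j\le(1+\alpha)T.$$
The count is then at least $e^{-2\alpha}a_q\ge e^{-3\alpha}m\ge m/(1+\epsilon)$. ∎

### Proof of Lemma 4

Write $\psi=\mathbf 1_{\mathcal E}$ and $\lambda=e^\theta$. Given the coordinates other than $e$, the event $\mathcal E$ equals $\{Y_e<y\}$ up to a null set, for some $y\in[0,\infty]$. Let $\pi_e=e^{-\lambda y}$.

Differentiating the product density, and using $\int_0^y(1-\lambda x)\lambda e^{-\lambda x}dx=\lambda ye^{-\lambda y}$, gives
$$\frac{d}{d\theta}\mathbb P_\theta(\mathcal E)=\sum_e\mathbb E_\theta[\psi\cdot(1-\lambda Y_e)]=\sum_e\mathbb E_\theta\Big[\pi_e\ln\frac1{\pi_e}\Big]\ge\sum_e\mathbb E_\theta[\pi_e(1-\pi_e)].\tag{4}$$
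Resampling $Y_e$ changes $\psi$ with probability $2\mathbb E_\theta[\pi_e(1-\pi_e)]$.

We now follow the hybrid argument of [11]. Fix the tree, and let $Y,Y'$ be independent with law $\mathbb P_\theta$. Suppose that the tree reads $e_1,\dots,e_K$ on input $Y$. Let $Y^i$ agree with $Y$ on $e_{i+1},\dots,e_K$ and with $Y'$ elsewhere.

Then $Y^0$ has law $\mathbb P_\theta$, $\chi(Y^0)=\chi(Y)$, and $Y^K=Y'$. Therefore
$$\operatorname{Cov}_\theta(\chi,\psi)=\mathbb E\big[(\chi(Y)-\tfrac12)(\psi(Y^0)-\psi(Y'))\big]\le\tfrac12\,\mathbb E\sum_{i=1}^K|\psi(Y^{i-1})-\psi(Y^i)|.$$

Condition on the first $i-1$ values read. They determine whether $K\ge i$, and if so they determine $e_i$. The vector $Y^{i-1}$ uses none of these values, and each of its coordinates is filled by a fresh independent draw. So it has conditional law $\mathbb P_\theta$, and $Y^i$ arises from it by resampling coordinate $e_i$. Hence
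$$\operatorname{Cov}_\theta(\chi,\psi)\le\sum_e\mathbb P_\theta[e\text{ is read}]\;\mathbb E_\theta[\pi_e(1-\pi_e)].$$
Average over the tree and apply (4). ∎

### Proof of Lemma 5

Draw $Z$ as in Section III-A, independently of $Y\sim\mathbb P_\theta$. Let $\tau(v)$ be the latest time in $[0,s]$ at which activating $v$ alone leads to an active node of $Z$ by time $s$. Put $\tau(v)=-\infty$ if there is no such time.

On $Z$ we have $\tau=s$. For $v\notin Z$, the value $\tau(v)$ is the maximum, over edges $e=(v,w)$ with $\tau(w)\ge0$, of the last $t\in[0,\tau(w)]$ with $\int_t^{\tau(w)}\nu_e\ge X_e$. Since $X_e>0$, any such $t$ is strictly smaller than $\tau(w)$.

*The lottery.* Consider the finite zero-sum game in which one player picks a node $v$, the other picks a nonempty set $B$ of at most $\ell$ nodes, and the first player receives
$$\Pr_{Y,Z}\Big[\tau(v)>\max_{w\in B}\tau(w)\Big].$$
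Against any mixed strategy of the first player, let $B$ consist of $\ell$ independent draws from that same strategy. At most one of $\ell+1$ exchangeable values is the strict maximum, so the expected payoff is at most $1/(\ell+1)$. By the minimax theorem, one distribution of $B$ satisfies
$$\Pr_{Y,Z,B}\Big[\tau(v)>\max_{w\in B}\tau(w)\Big]\le\frac1{\ell+1}\qquad\text{for every }v.\tag{5}$$

*The tree.* Given $Z$ and $B$, let $\chi$ indicate that $S\cup B$ activates a node of $Z$ by time $s$. Equivalently, $\tau(w)\ge0$ for some $w\in S\cup B$. We compute $\chi$ by a backward Dijkstra search.

Start with label $s$ on $Z$ and label $-\infty$ elsewhere. In each step, consider the unscanned nodes with the largest label.

- If that label is $-\infty$, output 0.
- Otherwise, if one of these nodes lies in $S\cup B$, output 1.
- Otherwise *scan* them: read their incoming edges and update the labels by the recursion for $\tau$.

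Labels never exceed $\tau$. Take an unscanned node whose value of $\tau$ is finite and largest among the unscanned nodes. Either it lies in $Z$, or its best edge leads to a node with strictly larger $\tau$, which is already scanned. By induction its label is exact. So whenever the largest unscanned value of $\tau$ is finite, the step considers precisely the unscanned nodes that attain it.

It follows that the output is correct, and that $v$ is scanned only if $\tau(v)>\tau(w)$ for all $w\in S\cup B$. An edge is read only when its head is scanned. By (5), this has probability less than $1/\ell$.

Finally, $\mathbb E_Z\chi=g_a(N_{S\cup B}(s))$. Lemma 4 now gives (3). ∎

### Proof of Lemma 1

Let $\mathcal E=\{N_A(s)\ge a\}$ and $P(\theta)=\mathbb P_\theta(\mathcal E)$. Since $\ln P(\alpha)-\ln P(0)\le L$, the mean value theorem gives $\theta\in(0,\alpha)$ with $P'(\theta)\le LP(\theta)/\alpha$.

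Apply Lemma 5 at this $\theta$ with $S=A$ and $\ell=\ell(L)$. Write $g=g_a(N_{A\cup B}(s))$. On $\mathcal E$ we have $g\ge c$, so
$$\operatorname{Cov}_\theta(g,\mathbf 1_{\mathcal E})\ge P(\theta)(c-\mathbb E_\theta g).$$
By (3), some $B$ has $c-\mathbb E_\theta g\le L/(\alpha\ell)\le\gamma$. Raising the boost from $\theta$ to $\alpha$ can only increase the mean of $g$. ∎

### Proof of Lemma 6

Write $F(W,\theta)=\mathbb P_\theta[N_W(s)<e^{-\alpha}a]$. Put $\theta_i=\alpha+i\alpha/R$ and $\ell=\lceil R/\alpha\rceil$. We build sets $S=W_0\subseteq\dots\subseteq W_R$, adding at most $\ell$ nodes in each step, such that
$$F(W_{i+1},\theta_{i+1})\le e^{-\alpha/9}F(W_i,\theta_i).\tag{6}$$
This proves the lemma, because $\theta_R=2\alpha$ and $e^{-R\alpha/9}\le\zeta$.

If $W_{i+1}=W_i$ satisfies (6), take it. Otherwise $F(W_i,\cdot)$ is positive on $[\theta_i,\theta_{i+1}]$, and its logarithm falls there by less than $\alpha/9$. So some $\theta$ in this interval satisfies
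$$-\partial_\theta F(W_i,\theta)\le\frac R9F(W_i,\theta).$$

Apply Lemma 5 at this $\theta$ to the set $W_i$ and the event $\mathcal E=\{N_{W_i}(s)\ge e^{-\alpha}a\}$. With $g=g_a(N_{W_i\cup B}(s))$, we have
$$\operatorname{Cov}_\theta(g,\mathbf 1_{\mathcal E})=F(W_i,\theta)\big(\mathbb E_\theta g-\mathbb E_\theta[g\mid\mathcal E^c]\big).$$
By (3), the difference in parentheses is at most $R/(9\ell)\le\alpha/9$ for some $B$. By monotonicity, $\mathbb E_\theta g\ge f_a(S,s)\ge c-\alpha/9$. Hence
$$\mathbb E_\theta[g\mid\mathcal E^c]\ge c-2\alpha/9.$$

For $\alpha\le\frac18$,
$$c-g_a(e^{-\alpha}a)=e^{-e^{-\alpha}}-e^{-1}\ge e^{-1}(1-e^{-\alpha})\ge\alpha/3.$$
Thus $g\le c-\alpha/3+\mathbf 1[N_{W_i\cup B}(s)\ge e^{-\alpha}a]$. Conditional on $\mathcal E^c$, the set $W_i\cup B$ therefore reaches $e^{-\alpha}a$ with probability at least $\alpha/9$. On $\mathcal E$ it always does. So
$$F(W_i\cup B,\theta)\le(1-\alpha/9)F(W_i,\theta).$$
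Since $F$ is nonincreasing in $\theta$, the set $W_{i+1}=W_i\cup B$ satisfies (6). ∎

### Proof of Lemma 2

Since $4\gamma=\alpha/9$, Lemma 6 gives a set $B$ with $|B|\le b(\zeta)$ and $h(B)\ge1-\zeta$. Then $\hat h(B)\ge1-2\zeta$. The function $\hat h$ is monotone submodular, so the greedy set $W$ has $\hat h(W)\ge1-3\zeta$ and $h(W)\ge1-4\zeta$.

Whenever $N_{S\cup W}(s)<e^{-2\alpha}a$, the minimum in the definition of $h$ is below $e^{-\alpha}\le1-\alpha/2$. By Markov's inequality, this has probability at most $8\zeta/\alpha=\delta/J$.

Finally, $|W|=O(\alpha^{-3}\log^3(1/\zeta))=O_\epsilon(D)$. ∎

### Proof of Theorem 5

(a) Let $w\in\{1,h\}$. For each $j=1,\dots,h$, build a block of $k2^{w+2}$ disjoint directed paths with $w$ nodes each. Path edges have probability $\frac12$ and delay $1/w$. Every path node in block $j$ has $2^j$ private leaves, reached with probability 1 and delay $4^j$. Take $\rho\equiv1$ and $T_j=4^j+1$.

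The number of paths in block $j$ whose edges all have finite length is binomial with mean $8k$. By Chebyshev's inequality, it is at least $k$ with probability at least $\frac56$. In that case the clairvoyant activates $kw2^j$ leaves by time $T_j$. For $w=1$, any $k$ path nodes of the block do so, and no hindsight is needed. A $\kappa$-matching set must therefore reach $\kappa kw2^j$ nodes with probability at least $\frac13$.

Let $S$ have $y_i$ seeds in block $i$. With doubled hazards, path edges have probability $\frac34$, so a seed activates at most 4 path nodes in expectation. By time $2T_j<4^{j+1}$, no unseeded leaf in a block $i>j$ is active. Comparing expectations gives
$$\frac{\kappa kw2^j}{3}\le4|S|+4\sum_{i\le j}y_i2^i.$$
Dividing by $2^j$ and summing over $j$ yields $\kappa kwh/3\le12|S|$. The two choices of $w$ give the two bounds.

(b) Take $r$ disjoint complete digraphs on $r$ nodes, with edge probability $1/r$ and unit delays. Then $n=r^2$. Let $\rho\equiv1$ and $T=r$. Counting simple paths shows that one seed reaches at most
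$$\sum_{i=0}^{r-1}\prod_{l=1}^i(1-l/r)\le\sum_{i\ge0}e^{-i^2/(2r)}=O(\sqrt r)$$
nodes in expectation.

By breadth-first exploration, the number of nodes reached from a fixed node is distributed as the size of its component in the random graph $G(r,1/r)$. There is a constant $c_0>0$ such that, for large $r$, this graph has a component of size at least $c_0r^{2/3}$ with probability at least $\frac12$ [20]. By symmetry, a fixed node reaches that size with probability $\Omega(r^{-1/3})$.

Among the $r$ independent copies, some node therefore does so with probability $1-o(1)$. A $\kappa$-matching set must have expected count $\Omega(r^{2/3})$, and hence $\Omega(r^{1/6})=\Omega(n^{1/12})$ seeds.

(c) Take hubs $v_1,\dots,v_r$ and $r$ disjoint groups of $r$ leaves. Hub $v_j$ has edges of delay $j$ to all leaves in the first $j$ groups. One further hub $v_0$ has edges of delay $r+1$ to $r^3$ private leaves. All edges have probability 1, so boosting has no effect. Here $n=\Theta(r^3)$.

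A set $S$ with fewer than $r$ nodes omits some $v_j$ with $j\ge1$. Before its clock reaches $j+1$, it has at most $(j-1)r+|S|<jr$ active nodes. Let $\rho(x)=1$ for $x<jr$ and $\rho(x)=2r+2$ otherwise, and let $T=j+\frac12$.

Then $S$ does not trigger the speed-up by time $T$, and $I_S(T)<r^2$. The pair $\{v_0,v_j\}$ triggers it at time $j$ and activates at least $r^3$ nodes by time $T$. So for $r>1/\kappa$, every $\kappa$-matching set has at least $r=\Omega(n^{1/3})$ nodes. ∎
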